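# SECOND-ORDER FINITE DIFFERENCES FOR NASH EQUILIBRIUM ELLIPTIC CONTROL PROBLEMS, UNIFORMLY IN THE CONTROL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Five-point approximations of Nash equilibria of box-constrained Poisson tracking problems on a rectangle are analyzed for all control cost weights $\nu_j\ge0$. A scheme with corrected targets, in which the controls are obtained from biquadratic interpolants of the adjoints, is proved to approximate the state and the adjoints with second order, uniformly in the weights, provided the adjoints lie in $H^4$. Nothing is assumed about the active sets, so bang-bang and singular controls are included. With bilinear interpolation and adjoints in $H^3$, the uniform order is $3/2$. For the nodal scheme of Borzì and Kanzow, with constant bounds, Lipschitz control regions and $L^2$ data, the error is $O(h^2/(h+\nu))$, where $\nu=\min\{1,\nu_1,\dots,\nu_n\}$. Examples with mesh-dependent, uniformly bounded data show that these uniform orders are sharp, and that without the target correction the uniform order drops to one for two players.

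**Key Words:** Nash equilibrium, elliptic optimal control, finite differences, control constraints, bang-bang and singular controls, parameter-uniform error estimates.

**Mathematics Subject Classification:** 49M25, 65N06, 65N15, 91A10.

## 1 Introduction

When several agents act on one diffusion process and pursue different targets, a Nash equilibrium describes their joint behavior. For linear partial differential equations, this model was studied by Ramos, Glowinski and Periaux [16]. Often the controls are limited mainly by their bounds, and the weights $\nu_j$ of the control costs are small or zero. One then wants a discretization whose accuracy does not depend on these weights.

Borzì and Kanzow [1] treat the elliptic problem with two players and box constraints. They show that the equilibrium is unique, approximate it by five-point differences, and compute it by a semismooth Newton method. Their accuracy theorem [1, Theorem 4.2] gives second order for fixed positive weights, $C^4$ solutions and no control constraints; see also [3]. For active constraints they obtain only first order, following [2], although their experiments show second order. They also compute a solution with $\nu_1=\nu_2=0$, which lies outside their theory.

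More is known for finite elements and a single objective. For a fixed weight $\nu>0$, second order holds for postprocessed and mass-lumped schemes under assumptions on the active set [14, 17]. It holds without such assumptions for Hinze's variational discretization [10]. For linear elements, however, the standard argument bounds the state error by $Ch^2/\sqrt{\nu+h^2}$, which is only first order uniformly in $\nu$. Uniform estimates for unconstrained problems are given in [8].

The closest earlier work is that of Deckelnick and Hinze [5] on $\nu=0$. To pass beyond first order, they assume that the adjoint satisfies $|\{|p|\le t\}|\le Ct^\kappa$. They reach second order, up to logarithms, for $\kappa=1$. The later estimates [12, 19, 20] also rest on structural or growth conditions on the unknown solution. The measure condition excludes singular controls, for which the adjoint vanishes on a set of positive measure.

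The purpose of this paper is to remove such conditions on the uniform grids of [1]. We keep the five-point state and adjoint equations and vary the interpolation through which the adjoints determine the controls. With $\nu=\min\{1,\nu_1,\dots,\nu_n\}$, we prove the following bounds.

| Scheme | Assumptions | State and adjoint error | Uniform order |
|---|---|---|---|
| Nodal, as in [1] | $L^2$ data, constant bounds, Lipschitz regions | $h^2/(h+\nu)$ | $1$ |
| Bilinear, corrected targets | $p_j\in H^3$ | $h^2/(h^2+\nu)^{1/4}$ | $3/2$ |
| Biquadratic, corrected targets | $p_j\in H^4$ | $h^2$ | $2$ |

In the last two rows, the control regions and the bounded constraint functions need only be measurable. As in [10], the controls are then not discretized separately.

The classical argument for variational inequalities [6] loses a square root, so it would need a fourth-order discretization to give second order. We avoid this in three ways. The truncation error of the five-point operator is absorbed by the state error. The interpolation error gains a power of $h$ from a sublevel set estimate, valid for every sufficiently differentiable function, which replaces the measure condition. Finally, the part of the adjoint error that differs between the players is reduced by a linear correction of the targets.

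Section 2 states the problem, and Section 3 introduces the schemes. Section 4 contains the sublevel set estimate, from which the main theorem is derived in Section 5. Section 6 treats the nodal scheme. Lower bounds are given in Section 7, and Section 8 concludes.

## 2 Multiobjective Problems with Nonnegative Weights

We begin with the continuous problem. Let $\Omega\subset\mathbb R^2$ be a rectangle, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Write $G=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. Expansion in sine series gives

$$\|Gg\|_{H^2}+\|G^2g\|_{H^4}\le C\|g\|. \tag{1}$$

Player $j\in\{1,\dots,n\}$ has a measurable control region $\omega_j\subset\Omega$, bounds $l_j\le r_j$, and the admissible set

$$\mathcal U_j=\{u_j\in L^2(\omega_j)\mid l_j\le u_j\le r_j\text{ a.e.}\}.$$

The regions may overlap. Controls are extended by zero, and we put $\mathcal U=\prod_j\mathcal U_j$ and $Bu=\sum_ju_j$. The state is $y(u)=G(Bu+f)$, and the objectives are

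$$J_j(u)=\tfrac12\|y(u)-z_j\|^2+\tfrac{\nu_j}2\|u_j\|^2,\qquad \nu_j\ge0.$$

We fix $M\ge1$ such that

$$\|l_j\|_{L^\infty},\ \|r_j\|_{L^\infty},\ \|f\|,\ \|z_j\|\le M. \tag{2}$$

Unless stated otherwise, the positive constants $C$ and $c$ depend only on $\Omega$, $n$ and $M$.

**Definition 2.1** *An element $u\in\mathcal U$ is an $\varepsilon$-Nash equilibrium if no player can lower their objective by more than $\varepsilon$ through an admissible change of their own control. For $\varepsilon=0$ it is a Nash equilibrium.*

Put $b_j=Gz_j$. We use the known reduction [9, 15] of the game to the potential

$$\Phi(u)=\tfrac12\|y(u)\|^2+\sum_j\Big(\tfrac{\nu_j}2\|u_j\|^2-(b_j,u_j)\Big).$$

**Proposition 2.2** *Nash equilibria exist. They are the minimizers of $\Phi$ on $\mathcal U$ and are characterized by*

$$y=G(Bu+f),\qquad p_j=b_j-Gy,\qquad(\nu_ju_j-p_j,v_j-u_j)\ge0\quad\forall v_j\in\mathcal U_j. \tag{3}$$

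*The functions $y$ and $p_j$ are the same for all equilibria. The equilibrium is unique if the regions of the players with $\nu_j=0$ are pairwise disjoint.*

**Proof.** The difference $J_j-\Phi$ does not depend on $u_j$. By convexity and the product structure of $\mathcal U$, system (3) characterizes both the equilibria and the minimizers. Minimizers exist by weak compactness.

The inequalities in (3) hold pointwise almost everywhere. Hence, for an equilibrium $u$ and any $v\in\mathcal U$,

$$\Phi(v)-\Phi(u)=\tfrac12\|GB(v-u)\|^2+\sum_j\int_\Omega\Big(\tfrac{\nu_j}2|v_j-u_j|^2+|\nu_ju_j-p_j|\,|v_j-u_j|\Big). \tag{4}$$

Thus $Bu$ is unique, and so is each $u_j$ with $\nu_j>0$. The remaining assertions follow. $\square$

From now on, $u$ is an equilibrium and $w=Gy$. By (1) and (2), $\|w\|_{H^4}\le C$. For $s\le4$, we therefore have $p_j\in H^s$ if and only if $b_j\in H^s$. This is a condition on the targets alone. It holds with $s=4$ if $z_j\in H^2\cap H_0^1$, and also under the $C^4$ hypothesis of [1].

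## 3 A Family of Five-Point Discretizations

This section defines the schemes and collects the linear estimates used later. Let the sides of $\Omega$ be integer multiples of $h\le1$, with at least three cells in each direction. Grid functions are defined at the interior nodes and vanish at the boundary nodes. We write $(v,v')_h=h^2\sum_xv(x)v'(x)$, with norm $|\cdot|_0$, and $|\cdot|_\infty$ for the maximum norm. Nodal restriction is denoted by $R_h$.

Let $A_i=-\partial_i^+\partial_i^-$ be the negative second difference in direction $i$, and set

$$A_h=A_1+A_2,\qquad G_h=A_h^{-1},\qquad \tilde A_h=A_h-\tfrac{h^2}6A_1A_2.$$

The $A_i$ are symmetric, commute, and have eigenvalues in $(0,4h^{-2})$. Hence the classical nine-point operator $\tilde A_h$ satisfies $\tilde A_h\ge\frac23A_h$.

For $m\in\{1,2,3,4\}$ we define an interpolation operator $I_m$ and put $\mu=\min\{m,2\}$.

- The function $I_1v$ takes the value of $v$ at the nearest node. The set of points of $\Omega$ nearest to a node is its *dual cell*.
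- For $m\ge2$, choose for each grid cell a block of $m\times m$ adjacent nodes of $\bar\Omega$ containing its vertices. On that cell, $I_mv$ is the tensor-product interpolant of degree $m-1$ on the block.

The adjoint is defined by $(I_m^*g,v)_h=(g,I_mv)$. In particular, $\tilde R_h:=I_2^*$ is the hat-weighted average used in [1].

**Lemma 3.1** *We have $\|I_mv\|\le C|v|_0$. For $V\in H_0^1$ with the indicated regularity,*

$$\|V-I_mR_hV\|\le Ch^\mu\|V\|_{H^2},\qquad\|V-I_4R_hV\|\le Ch^4\|V\|_{H^4}.$$

*Moreover, if $V\in H^{m+1}\cap H_0^1$, then almost everywhere*

$$|V-I_mR_hV|\le Ch^m|D^mV|+\rho,\qquad\text{where }\|\rho\|\le Ch^{m+1}\|V\|_{H^{m+1}}. \tag{5}$$

**Proof.** The interpolation is local, stable in the maximum norm, and exact for polynomials of degree less than $m$. The norm estimates are standard consequences.

For (5), let $T$ be the square spanned by the block of a cell, or the dual cell if $m=1$. The Bramble–Hilbert lemma gives a polynomial $\pi$ of degree at most $m$ with

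$$h\|V-\pi\|_{L^\infty(T)}+h^m\|D^m(V-\pi)\|_{L^2(T)}\le Ch^{m+1}|V|_{H^{m+1}(T)}.$$

The interpolation error of $\pi$ is at most $Ch^m|D^m\pi|$. Thus (5) holds on the cell with $\rho=C\|V-\pi\|_{L^\infty(T)}+Ch^m|D^m(V-\pi)|$. The sets $T$ have bounded overlap, which gives the bound for $\|\rho\|$. $\square$

The next estimates are of a classical type, cf. [13]. Let $S_hv$ be the interpolant of $v$ by the sine modes resolved on the grid.

**Lemma 3.2** *For grid functions $v$ and $g\in L^2(\Omega)$, the following hold whenever the right-hand side is finite:*

(a) $|v|_\infty+\|S_hv\|_{H^2}\le C|A_hv|_0$;

(b) $|G_hI_m^*g-R_hGg|_0\le Ch^\mu\|g\|$;

(c) $|A_hR_hGg-R_hg|_0\le Ch^2\|Gg\|_{H^4}$;

(d) $|\tilde A_h^{-1}\tilde R_hg-R_hGg|_0\le Ch^s\|Gg\|_{H^s}$ *for* $s=2,3,4$.

**Proof.** The normalized resolved sine modes are orthonormal in both scalar products. Their eigenvalues for $A_h$ are at least $4/\pi^2$ times those for $-\Delta$. Together with (1) and $H^2\subset L^\infty$, this gives (a). Statement (c) follows from the Bramble–Hilbert lemma, since the five-point formula is exact for cubics and $H^4\subset C^2$.

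Let $b=Gg$, and let $T_ib(x)=\int_{-1}^1(1-|t|)\,b(x+th\mathbf e_i)\,dt$ at the nodes, where $\mathbf e_i$ is the $i$th unit vector. Integration by parts gives

$$\tilde R_hg=A_1T_2b+A_2T_1b.$$

The Bramble–Hilbert lemma yields $|T_ib-R_hb|_0\le Ch^2\|b\|_{H^2}$, and $G_hA_i$ has norm at most one. This proves (b) for $m=2$. For the other $m$, Lemma 3.1 with $V=S_hv$ gives

$$(G_h(I_m^*-I_2^*)g,A_hv)_h=(g,I_mv-I_2v)\le Ch^\mu\|g\|\,|A_hv|_0,$$

and (b) follows because $v$ is arbitrary.

Finally, the local functional defining $\rho_i=T_ib-R_hb+\frac{h^2}{12}A_iR_hb$ vanishes on cubics. Hence

$$\tilde R_hg=\tilde A_hR_hb+A_1\rho_2+A_2\rho_1,\qquad|\rho_i|_0\le Ch^s\|b\|_{H^s}. \tag{6}$$

Since $\tilde A_h^{-1}A_i$ has norm at most $3/2$, we obtain (d). $\square$

The norms $|v|_0$ and $\|I_2v\|$ are uniformly equivalent. Lemmas 3.1 and 3.2(b) therefore imply

$$\|Gg\|\le C\big(|G_hI_m^*g|_0+h^\mu\|g\|\big),\qquad|G_hI_m^*g|_0\le C\big(\|Gg\|+h^\mu\|g\|\big). \tag{7}$$

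We now define the discrete game. Player $j$ minimizes $\frac12|y^h-z_j^h|_0^2+\frac{\nu_j}2\|u_j^h\|^2$ over $\mathcal U_j$, subject to the first equation below. The optimality system is

$$\begin{aligned}
A_hy^h&=I_m^*Bu^h+\tilde R_hf,\\
A_hp_j^h&=z_j^h-y^h,\\
(\nu_ju_j^h-I_mp_j^h,v_j-u_j^h)&\ge0\qquad\forall v_j\in\mathcal U_j.
\end{aligned} \tag{8}$$

The *plain targets* are $z_j^h=\tilde R_hz_j$. The *corrected targets* are

$$z_j^h=A_h\tilde A_h^{-1}\tilde R_hz_j.$$

The correction costs one linear solve per player on the same grid. With $b_j^h=I_mG_hz_j^h$, the last two lines of (8) become

$$(\nu_ju_j^h-b_j^h+I_mG_hy^h,v_j-u_j^h)\ge0\qquad\forall v_j\in\mathcal U_j. \tag{9}$$

For any $b_j^h\in L^2(\Omega)$, the proof of Proposition 2.2 shows that the discrete state equation and (9) have a solution, and that $y^h$ is unique.

Although the controls are functions, only one grid function has to be determined for the state and the adjoints. Indeed, $G_hy^h$ is the minimizer of the strongly convex function

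$$v\mapsto\tfrac12|A_hv|_0^2-(\tilde R_hf,v)_h+\sum_j\int_{\omega_j}\max_{l_j\le t\le r_j}\Big((b_j^h-I_mv)t-\tfrac{\nu_j}2t^2\Big).$$

For positive weights, globalized semismooth Newton methods for dual problems of this form are studied in [11, 21].

## 4 A Sublevel Set Result

The aim of this section is to show that a function is seldom small at points where its interpolation error is large. We combine the one-dimensional sublevel lemma of van der Corput type, see [4], with Banach's indicatrix formula. Related estimates without nondegeneracy assumptions occur in the study of roots of smooth functions [7].

**Lemma 4.1** *Let $\|p\|_{H^{m+1}(\Omega)}\le K$. There is a measurable function $N\ge0$ with $\int_0^\infty(1+t)N(t)\,dt\le C(\Omega,m,K)$ such that*

$$\big|\{x\in\Omega:\ |p(x)|\le s,\ |D^mp(x)|>t\}\big|\le(s/t)^{1/m}N(t)\qquad\text{for all }s,t>0.$$

**Proof.** First let $\psi\in C^m$ satisfy $|\psi^{(m)}|\ge t$ on an interval. If $\{|\psi|\le s\}$ has measure greater than $\ell$ in this interval, it contains $m+1$ points at mutual distance at least $\ell/m$. The divided difference of $\psi$ at these points has modulus at least $t/m!$ and at most $(m+1)s(m/\ell)^m$. Hence the measure of the set is at most $C_m(s/t)^{1/m}$.

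Extend $p$ boundedly to $H^{m+1}(\mathbb R^2)$, with support in a fixed ball. Let $\xi$ be a unit vector and $g=\partial_\xi^mp$. On almost every line $L$ parallel to $\xi$, the function $p$ is of class $C^m$, and $g$ is absolutely continuous with compact support.

Let $n_L(t)$ be the number of points of $L$ at which $|g|=t$. The open set $\{|g|>t\}\cap L$ has at most $n_L(t)$ components, since $|g|=t$ at the left endpoint of each. Apply the one-dimensional estimate on every component and integrate over the lines. With $N_\xi(t)=\int n_L(t)\,dL$, this gives

$$|\{|p|\le s,\ |g|>t\}|\le C_m(s/t)^{1/m}N_\xi(t).$$

By the indicatrix formula,

$$\int_0^\infty(1+t)N_\xi(t)\,dt\le\int_{\mathbb R^2}(1+|g|)\,|\partial_\xi g|\le C(K+K^2).$$

Finally, fix $m+1$ pairwise nonparallel directions. A binary form of degree $m$ that vanishes in all of them is zero. Thus $|D^mp|\le C_m'\max_\xi|\partial_\xi^mp|$ over these directions, and we may take $N(t)=C\sum_\xi N_\xi(t/C_m')$. $\square$

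The following consequence is the form in which the lemma enters the error analysis.

**Proposition 4.2** *Let $K\ge1$, $\|p\|_{H^{m+1}}\le K$ and $\alpha\ge0$. Let $v,\delta,\epsilon$ be measurable functions with*

$$|v|\le M,\qquad|\delta|\le2M,\qquad|\epsilon|\le Kh^m|D^mp|+\rho,\qquad\|\rho\|\le Kh^{m+1}.$$

*Then, with $C=C(\Omega,m,M,K)$,*

$$\int_\Omega|\epsilon\delta|\le\frac12\int_\Omega\big(\alpha\delta^2+|\alpha v-p|\,|\delta|\big)+Ch^{2m}(\alpha+h^m)^{1/m-1}.$$

**Proof.** We first treat $\rho$. If $\alpha\le h^m$, we use $\int\rho|\delta|\le Ch^{m+1}$. Otherwise we use

$$\int\rho|\delta|\le\frac\alpha4\|\delta\|^2+\frac{K^2h^{2m+2}}\alpha$$

and $h^2\le\alpha^{1/m}$. In both cases,

$$\int\rho|\delta|\le\frac\alpha4\|\delta\|^2+Ch^{2m}(\alpha+h^m)^{1/m-1}. \tag{10}$$

For the main part, fix $x$, put $d=|\alpha v(x)-p(x)|$, and define

$$F_x(\tau)=\max_{0\le q\le2M}\Big\{\Big(\tau-\frac d2\Big)q-\frac\alpha4q^2\Big\},\qquad\tau\ge0.$$

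This function is convex and Lipschitz, and $F_x(0)=0$. For almost every $\tau$, its derivative is the maximizing $q$. This maximizer vanishes unless $d\le2\tau$, which implies $|p(x)|\le\alpha M+2\tau$. It is at most $\min\{2M,2\tau/\alpha\}$, read as $2M$ if $\alpha=0$. Therefore

$$F_x'(\tau)\le\frac{6M\tau}{\alpha M+2\tau}\,\mathbf 1_{\{|p(x)|\le\alpha M+2\tau\}}.$$

Substitute $\tau=Kh^mt$ and write $s(t)=\alpha M+2Kh^mt$. Fubini's theorem and Lemma 4.1 give

$$\begin{aligned}
\int_\Omega F_x\big(Kh^m|D^mp(x)|\big)\,dx
&\le6MK^2h^{2m}\int_0^\infty\frac t{s(t)}\,\big|\{|p|\le s(t),\ |D^mp|>t\}\big|\,dt\\
&\le6MK^2h^{2m}\int_0^\infty\Big(\frac t{s(t)}\Big)^{1-1/m}N(t)\,dt.
\end{aligned}$$

Since $t/s(t)\le(1+t)/(\alpha+h^m)$, the last expression is at most $Ch^{2m}(\alpha+h^m)^{1/m-1}$. Now take $q=|\delta(x)|$ in the definition of $F_x$, integrate, and add (10). $\square$

## 5 A Uniform Accuracy Result

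We now compare a continuous and a discrete equilibrium. Put

$$\eta=y^h-R_hy,\qquad\delta_j=u_j^h-u_j,\qquad D_j=\int_\Omega\big(\nu_j\delta_j^2+|\nu_ju_j-p_j|\,|\delta_j|\big).$$

**Proposition 5.1** *Let $b_j^h\in L^2(\Omega)$ be arbitrary, and let $u^h\in\mathcal U$ and $y^h$ satisfy the discrete state equation and (9). Then*

$$\tfrac12|\eta|_0^2+\sum_jD_j\le Ch^{2\mu}+\sum_j(\epsilon_j,\delta_j),\qquad\text{where }\epsilon_j=b_j^h-I_mR_hw-p_j.$$

*The constant does not depend on the targets.*

**Proof.** Define

$$\tau_1=R_hy-A_hR_hw,\qquad\tau_2=R_hy-G_h(I_m^*Bu+\tilde R_hf).$$

Lemma 3.2(b),(c) gives $|\tau_1|_0\le Ch^2$ and $|\tau_2|_0\le Ch^\mu$. Furthermore,

$$G_hI_m^*B\delta=\eta+\tau_2,\qquad b_j^h-I_mG_hy^h-p_j=\epsilon_j-I_mG_h(\eta+\tau_1). \tag{11}$$

Take $v_j=u_j$ in (9). Since $(\nu_ju_j-p_j)\delta_j\ge0$ almost everywhere, we obtain

$$D_j\le(b_j^h-I_mG_hy^h-p_j,\delta_j).$$

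Summing over $j$ and using (11) yields

$$(\eta+\tau_1,\eta+\tau_2)_h+\sum_jD_j\le\sum_j(\epsilon_j,\delta_j).$$

Young's inequality completes the proof. $\square$

We can now prove the main result. Set

$$e_1=h,\qquad e_2=\frac{h^2}{(h^2+\nu)^{1/4}},\qquad e_3=h^2,$$

so that $e_m\le h^{(m+1)/2}$ for all weights.

**Theorem 5.2** *Let $m\in\{1,2,3\}$, let (2) hold, and assume $\|Gz_j\|_{H^{m+1}}\le M$ for all $j$. Use the corrected targets; for $m=1$ the plain targets may be used instead. Then, for all weights $\nu_j\ge0$, every Nash equilibrium and every solution of (8) satisfy*

$$|y^h-R_hy|_0+\|y(u^h)-y\|+\sum_j\Big(|p_j^h-R_hp_j|_\infty+\sqrt{\nu_j}\,\|u_j^h-u_j\|\Big)\le Ce_m.$$

*Moreover, $\sum_jD_j\le Ce_m^2$, and $u^h$ is a $Ce_m^2$-Nash equilibrium of the continuous game. The constant depends only on $\Omega$, $n$ and $M$.*

*In particular, for $m=3$ the error is $O(h^2)$, and no player can gain more than $O(h^4)$ by deviating from $u^h$, uniformly in the weights.*

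**Proof.** Let $\gamma_j=G_hz_j^h-R_hb_j$. Then $|\gamma_j|_0\le Ch^{m+1}$. This follows from Lemma 3.2(d) for corrected targets, and from Lemma 3.2(b), applied to $I_2$, for plain targets and $m=1$. Since $p_j=b_j-w$, we have

$$\epsilon_j=I_mR_hp_j-p_j+I_m\gamma_j,\qquad\|p_j\|_{H^{m+1}}\le C.$$

By (5), Proposition 4.2 applies with $p=p_j$, $v=u_j$ and $\alpha=\nu_j$. As $\nu\le\nu_j$, it gives

$$(\epsilon_j,\delta_j)\le\tfrac12D_j+Ch^{2m}(\nu+h^m)^{1/m-1}\le\tfrac12D_j+Ce_m^2.$$

Since $h^\mu\le Ce_m$, Proposition 5.1 yields $|\eta|_0^2+\sum_jD_j\le Ce_m^2$.

For the adjoints we use

$$p_j^h-R_hp_j=\gamma_j-G_h(\eta+\tau_1). \tag{12}$$

Here $|\gamma_j|_\infty\le h^{-1}|\gamma_j|_0\le Ch^m\le Ce_m$, and Lemma 3.2(a) bounds the second term.

Next, (7) and (11) give $\|y(u^h)-y\|=\|GB\delta\|\le Ce_m$. By (4), it follows that $\Phi(u^h)-\min_{\mathcal U}\Phi\le Ce_m^2$. A unilateral change of the $j$th control alters $J_j$ and $\Phi$ by the same amount, which proves the last assertion. $\square$

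A measure condition is used only to convert this result into an $L^1$ rate for the controls.

**Corollary 5.3** *In Theorem 5.2, let $m=3$. Suppose that, for some player $j$ and some $\kappa\in(0,1]$, we have $|\{x\in\omega_j:|p_j|\le t\}|\le Mt^\kappa$ for all $t>0$. Then, uniformly in the weights,*

$$\|u_j^h-u_j\|_{L^1}\le Ch^{4\kappa/(1+\kappa)}.$$

**Proof.** Put $t_*=h^{4/(1+\kappa)}$, $t=\max\{t_*,2M\nu_j\}$ and $Z=\{x\in\omega_j:|p_j|\le t\}$. On $\omega_j\setminus Z$ we have $|\nu_ju_j-p_j|\ge t/2$, so the integral of $|\delta_j|$ there is at most $Ch^4/t\le Ct_*^\kappa$.

If $t=t_*$, then $\int_Z|\delta_j|\le2M|Z|\le Ct_*^\kappa$. Otherwise $t=2M\nu_j$, and

$$\int_Z|\delta_j|\le|Z|^{1/2}\|\delta_j\|\le Ct^{(\kappa-1)/2}h^2\le Ct_*^\kappa.\qquad\square$$

The regularity assumption on the targets can be dropped if the linear problems $b_j=Gz_j$ are solved accurately beforehand. For rough targets, this preliminary step may require a finer grid.

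**Corollary 5.4** *Let $z_j\in L^2(\Omega)$ be arbitrary. Use $m=4$ in the discrete state equation and in (9), with any $b_j^h\in L^2(\Omega)$ satisfying $\|b_j^h-b_j\|_{L^1}\le h^4$. Then $|\eta|_0^2+\sum_jD_j\le Ch^4$, with $C$ independent of the weights and the targets.*

**Proof.** We have $\epsilon_j=(b_j^h-b_j)+(w-I_4R_hw)$, so $\|\epsilon_j\|_{L^1}\le Ch^4$. Apply Proposition 5.1 and $|\delta_j|\le2M$. $\square$

**Remark 5.5** Exact solutions and exact integration are not required. Suppose that $u^h\in\mathcal U$ satisfies (9) with right-hand side $-h^4$, and that $y^h$ differs from $G_h(I_m^*Bu^h+\tilde R_hf)$ by at most $h^2$ in $|\cdot|_0$. The first change adds $nh^4$ in Proposition 5.1, and the second is absorbed in $\tau_2$. The estimates of this section are unchanged.

## 6 The Nodal Scheme

Here we take $m=1$, plain targets and constant bounds. On the part of $\omega_j$ in the dual cell of a node $x$, the control minimizes $\frac{\nu_j}2t^2-p_j^h(x)t$ over $[l_j,r_j]$. It may be replaced there by its mean without changing $y^h$. Thus each control has one unknown per node, and the state equation reads

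$$A_hy^h=\sum_j\theta_ju_j^h+\tilde R_hf,$$

where $\theta_j(x)$ is the fraction of the dual cell lying in $\omega_j$. If these fractions are $0$ or $1$, this is the scheme of [1] with $B_j^h$ the extension by zero.

The proof below uses the fact, due to Savaré [18], that truncation preserves bounded variation of the gradient. We verify the required case directly.

**Theorem 6.1** *Let (2) hold, let the bounds be constant, and let the $\omega_j$ be Lipschitz domains. Then, for all weights $\nu_j\ge0$, the nodal scheme satisfies*

$$|y^h-R_hy|_0+\sum_j|p_j^h-R_hp_j|_0\le C\frac{h^2}{h+\nu},$$

*where $C$ depends only on $\Omega$, $n$, $M$ and the $\omega_j$.*

**Proof.** For $\nu\le h$ this follows from Theorem 5.2, whose regularity assumption for $m=1$ holds by (1) after enlarging $M$. It remains to prove the bound $Ch^2/\nu$ for $\nu>0$.

Let $P_j$ be the projection onto $[l_j,r_j]$. Put $U_j=P_j(p_j/\nu_j)$ on $\Omega$ and $\tilde u_j=P_j(I_1R_hp_j/\nu_j)$ on $\omega_j$. Projections are firmly nonexpansive, so

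$$\nu_j\|u_j^h-\tilde u_j\|^2\le\big(I_1(p_j^h-R_hp_j),u_j^h-\tilde u_j\big).$$

Insert (12), where $|\gamma_j|_0\le Ch^2$, sum over $j$, and apply Young's inequality. This gives

$$(\eta+\tau_1,\eta+\tilde\tau)_h\le Ch^4/\nu,\qquad\tilde\tau=R_hy-G_h(I_1^*B\tilde u+\tilde R_hf).$$

In view of (12), it suffices to show $|\tilde\tau|_0\le Ch^2/\nu$. By Lemma 3.2(b), $\tilde\tau$ differs from $G_h(I_2^*Bu-I_1^*B\tilde u)$ by $O(h^2)$. Test the latter with $A_hv$, put $V=S_hv$, and use $\|I_2v-V\|\le Ch^2|A_hv|_0$. The claim then reduces to

$$\Big|\int_{\omega_j}\big(U_jV-I_1R_h(U_jV)\big)\Big|\le C\frac{h^2}\nu\|V\|_{H^2}. \tag{13}$$

We first show that every $W\in H^2\cap H_0^1$ satisfies

$$\Big|\int_{\omega_j}(W-I_1R_hW)\Big|\le Ch^2\|W\|_{W^{2,1}(\Omega)}. \tag{14}$$

On a dual cell $T$, let $\pi$ be the affine function with the same mean value and mean gradient as $W$. The planar embedding $W^{2,1}\subset C^0$ and scaling give $\|W-\pi\|_{L^\infty(T)}\le C|W|_{W^{2,1}(T)}$. Hence $W-\pi$ contributes at most $Ch^2|W|_{W^{2,1}(T)}$.

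The contribution of $\pi$ vanishes by symmetry unless $T$ lies within distance $2h$ of $\partial\omega_j$. In that case it is at most $Ch\int_T|\nabla W|$. By the $W^{1,1}$ trace inequality, the integral of $|\nabla W|$ over this strip is at most $Ch\|W\|_{W^{2,1}}$. This proves (14).

Now let $P$ be a mollification of $P_j$, so that $0\le P'\le1$ and $\int|P''|\le2$. Put $q=p_j/\nu_j$ and $Q(t)=\int_0^t|P''|$. Since $Q(q)\in H_0^1$,

$$\int_\Omega|P''(q)|\,|\nabla q|^2=-\int_\Omega Q(q)\,\Delta q\le2\|\Delta q\|_{L^1}\le C/\nu.$$

The chain rule gives $\|P(q)\|_{W^{2,1}}+\|P(q)\|_{H^1}\le C/\nu$. Consequently $\|P(q)V\|_{W^{2,1}}\le C\nu^{-1}\|V\|_{H^2}$. Apply (14) to $W=P(q)V$ and let $P\to P_j$ uniformly. This yields (13). $\square$

For fixed positive weights, the nodal controls also converge with second order in $|\cdot|_0$, because $P_j$ is nonexpansive. This is the order observed with active constraints in [1, Table 2]. The argument for $\nu>0$ also allows infinite bounds, with $C$ then depending on the weights. In this setting it gives the second order of [1, Theorem 4.2] for $L^2$ data.

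**Remark 6.2** The Newton theory of [1] remains valid for $\nu_j\ge0$ if the matrix $(B_1\ B_2)$ of that paper has full column rank and $l_j<r_j$. This follows from the standard argument for strongly monotone problems.

Eliminating the state and the adjoints from [1, (48)–(52)] gives $\mathcal Q\,\Delta u=\Delta\lambda_l-\Delta\lambda_r$ with $\mathcal Q$ positive definite. Equations (53)–(56) there imply $\Delta\lambda_l\,\Delta u\le0\le\Delta\lambda_r\,\Delta u$ componentwise. Hence $\Delta u=0$, and $\Delta\lambda_l=\Delta\lambda_r$ vanishes wherever $D_a^l$ or $D_a^r$ has a nonzero entry. This covers every component at a solution, and also under [1, (33)]. Proposition 6.1 and Theorems 6.2 and 7.4 of [1] follow.

## 7 A Sharpness Result

The order two in Theorem 5.2 cannot be raised, since for $\mathcal U=\{0\}$ the method is the five-point Poisson scheme. We now show that the lower uniform orders are also sharp, and that the target correction cannot be omitted. Throughout, $\Omega=(0,1)^2$.

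**Lemma 7.1** *Let $m\ge2$, $f=0$ and $\nu_j=0$ for all $j$. Let $\sigma_j$ be measurable with $|\sigma_j|\le1$ and $b_j\sigma_j\le0$, and suppose that the sets $\omega_j=\{\sigma_j\ne0\}$ are disjoint. Put $l_j=\min\{0,\sigma_j\}$, $r_j=\max\{0,\sigma_j\}$ and $\sigma=\sum_j\sigma_j$. Let $\Psi\in H^2\cap H_0^1$ agree with $\sigma$ on $\bigcup_j\omega_j$. Then $y=0$, and $E=|y^h|_0+h^2$ satisfies*

$$\sum_j(b_j^h,\sigma_j)\le C\big(E\|\Delta\Psi\|\big)^{1/2}\sum_j\|b_j^h\|_{L^2(\omega_j)}+CE\big(\|G\sigma\|+h^2\big).$$

**Proof.** The control $u=0$ satisfies (3), so $y=0$. Take $v_j=\sigma_j$ in (9) and sum. Using (7), we get

$$\sum_j(b_j^h,\sigma_j-u_j^h)\le(y^h,G_hI_m^*\sigma-y^h)_h\le CE(\|G\sigma\|+h^2).$$

Since $Bu^h$ lies pointwise between $0$ and $\sigma$, (7) also gives

$$\sum_j\|u_j^h\|^2\le(Bu^h,\Psi)\le\|GBu^h\|\,\|\Delta\Psi\|\le CE\|\Delta\Psi\|.$$

The assertion follows from the Cauchy–Schwarz inequality. $\square$

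**Theorem 7.2** *There are constants $M,c,h_0,\nu_0>0$ such that, for every mesh size $h\le h_0$, each of the following occurs for suitable data satisfying (2) and $\|Gz_j\|_{H^4}\le M$. The data may depend on $h$ and $\nu$.*

(a) *For any given $\nu\in[0,\nu_0]$, the nodal scheme has $|y^h-R_hy|_0\ge ch^2/(h+\nu)$, with one player, constant bounds and $\omega_1=(\frac14,\frac34)^2$.*

(b) *The bilinear scheme with corrected targets has $|y^h-R_hy|_0\ge ch^{3/2}$, with one player and $\nu_1=0$.*

(c) *For $m\in\{2,3,4\}$, the scheme with plain targets has $|y^h-R_hy|_0\ge ch$, with two players, disjoint regions and $\nu_1=\nu_2=0$.*

**Proof.** Fix $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on $[\frac18,\frac78]^2$, and let $a$ be a grid abscissa nearest to $\frac12$. In each case we prescribe a smooth function $b=b_1$ and set $z_1=-\Delta b$.

(a) Take $l=0$ and $b=\psi\cdot(x_1-a-s)$, with $r$ and $s$ chosen below. On $\omega_1$, let $u$ minimize $\frac\nu2t^2-bt$ pointwise over $[0,r]$, and put $f=-u$. Then $y=0$ and $p_1=b$.

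Let $E=|y^h|_0+h^2$. Taylor expansion gives $|\tilde R_hz_1-A_hR_hb|_0\le Ch^2$. We apply Lemma 3.2(a) to the adjoint equation and test the state equation with $R_h\psi$. This yields

$$\varepsilon:=|p_1^h-R_hb|_\infty\le CE,\qquad\Big|\int_{\omega_1}(u^h-u)\Big|\le CE. \tag{15}$$

If $\nu<h$, choose $s=h/8$ and $r=1/8$. Then $u=r$ for $x_1>a+h/4$. If $\varepsilon<h/8$, the discrete control jumps from $0$ to $r$ at $x_1=a+h/2$, so $\int(u-u^h)\ge h/64$. Whether or not $\varepsilon<h/8$, (15) gives $E\ge ch$.

If $h\le\nu\le1/16$, choose $s=0$ and $r\in[1,2]$ with $\nu r\in h(\mathbb Z+\frac12)$. Let $\tilde u$ be as in Section 6. The midpoint rule is exact except at the kink $x_1=a$, and so

$$\int_{\omega_1}(u-\tilde u)=\frac{h^2}{16\nu}.$$

On the other hand,

$$\|u^h-\tilde u\|_{L^1}\le\frac1\nu\int_{-\varepsilon}^\varepsilon\big|\{x\in\omega_1:0\le I_1R_hb+t\le\nu r\}\big|\,dt\le3\varepsilon.$$

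By (15), $E\ge ch^2/\nu$. In both cases the term $h^2$ in $E$ is absorbed for small $h_0$ and $\nu_0$.

(b) Put $\xi=(x_1-a)/h$ and $b=\psi\,h^2\xi(\xi-\frac12)$. This function is bounded in $H^4$ uniformly in $h$. Consider the strips

$$\Sigma_+=\{\tfrac38<\xi<\tfrac12\},\qquad\Sigma_-=\{-\tfrac18<\xi<0\}.$$

Fix a nonzero $\zeta\in C_c^\infty(\frac14,\frac34)$ with $0\le\zeta\le1$. Let $k=h^{-1/3}$ and $g(x_2)=\zeta(x_2)\sin(kx_2)$, and write $g^\pm=\max\{\pm g,0\}$. Define $\sigma=g^+$ on $\Sigma_+$, $\sigma=-g^-$ on $\Sigma_-$, and $\sigma=0$ elsewhere. Then $b\sigma\le0$.

For $x_2\in\operatorname{supp}\zeta$, the interpolant $I_2R_hb$ equals $\frac12h^2\xi$ on $\Sigma_+$ and $\frac32h^2|\xi|$ on $\Sigma_-$. Also $\|b_1^h-I_2R_hb\|\le Ch^4$ by Lemma 3.2(d). Since $\int g^\pm\to\pi^{-1}\int\zeta$ as $h\to0$, we obtain

$$(b_1^h,\sigma)=\frac{h^3}{256}\Big(7\int g^+-3\int g^-\Big)+O(h^4)\ge ch^3,\qquad\|b_1^h\|_{L^2(\omega_1)}\le Ch^{5/2}.$$

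For $V\in H^2\cap H_0^1$, the trace inequality for $\partial_1V$ gives

$$(\sigma,V)=\frac h8\int g(x_2)V(a,x_2)\,dx_2+O(h^2\|V\|_{H^2}).$$

The trace $V(a,\cdot)$ is bounded in $H^{3/2}$ by $C\|V\|_{H^2}$, and $\|g\|_{H^{-3/2}(\mathbb R)}\le Ck^{-3/2}$. Hence $\|G\sigma\|\le Ch^{3/2}$ by duality.

Take $\Psi=g(x_2)\,\zeta_0(k(x_1-a))$, where $\zeta_0\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. Then $\|\Delta\Psi\|\le Ck^{3/2}=Ch^{-1/2}$. With $X=E/h^{3/2}$, Lemma 7.1 becomes $c\le C(\sqrt X+X)$. Thus $X$ is bounded away from zero, which proves (b).

(c) Let $x_0$ be the center of $\Omega$. The derivative $\partial_1^2\partial_2^2$ of the Green function with pole $x_0$ does not vanish identically away from the pole, as its logarithmic part shows. We can therefore choose $b\in C_c^\infty(\Omega\setminus\{x_0\})$ such that

$$\chi=-\tfrac16\,G\,\partial_1^2\partial_2^2b$$

satisfies $\chi(x_0)>0$. Put $z_2=0$, so that $b_2^h=0$. Since $A_1A_2R_hb=\tilde R_h\partial_1^2\partial_2^2b$, equation (6) and Lemmas 3.1 and 3.2(b) give

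$$\|b_1^h-I_mR_hb-h^2\chi\|\le Ch^4.$$

Fix a nonzero smooth $\zeta$ with $0\le\zeta\le1$ and compact support in an open disc on which $b=0$ and $\chi>0$. Put $\Psi=\zeta\sin(h^{-1/2}x_2)$, $\sigma_1=\Psi^+$ and $\sigma_2=-\Psi^-$. For small $h$,

$$(b_1^h,\sigma_1)\ge ch^2,\qquad\|b_1^h\|_{L^2(\omega_1)}\le Ch^2,\qquad\|\Delta\Psi\|\le C/h.$$

Two integrations by parts in $x_2$ give $|(\Psi,V)|\le Ch\|V\|_{H^2}$, and hence $\|G\sigma\|\le Ch$. With $X=E/h$, Lemma 7.1 again gives $c\le C(\sqrt X+X)$. This proves (c). $\square$

Example (c) reflects the presence of several objectives. A smooth error common to all adjoints acts like a perturbation of the state and can be absorbed, as $\tau_1$ was in Proposition 5.1. An error that differs between the players cannot be absorbed in this way, because the state depends only on the sum of the controls.

## 8 Conclusion

Second-order accuracy of five-point approximations to elliptic Nash equilibria was extended to arbitrary active sets and to all weights $\nu_j\ge0$, with a constant independent of the weights. This uses adjoints in $H^4$, biquadratic interpolation and corrected targets. The uniform order falls to $3/2$ with bilinear interpolation and to one with plain targets. For the original nodal scheme with constant bounds and Lipschitz regions, the sharp bound is $h^2/(h+\nu)$.

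The analysis is restricted to uniform grids on rectangles, and the lower bounds concern the worst case over bounded data. Unstructured meshes, and Newton iteration counts that are uniform in the weights, were not treated.
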